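# SHARP VARIATION BOUNDS FOR BILEVEL EQUILIBRIUM PROBLEMS: THE REGULARIZATION ARC AND THE SUBGRADIENT EXTRAGRADIENT ITERATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the approximate solutions of a bilevel equilibrium problem in a real Hilbert space can oscillate before they converge. Let the upper level be $\beta$-strongly monotone with $k$-Lipschitz diagonal subdifferential, and put $p=\pi/\arcsin(\beta/k)$. For a solvable pseudomonotone lower level, under the usual convexity and semicontinuity assumptions, we prove that the solutions of all Tikhonov regularized problems, together with their limit, form a single arc or point. Its $p$-variation has a bound independent of the dimension. If the lower level is monotone and Lipschitz-like, the iterates of the self-adaptive inertial subgradient extragradient method also have finite $p$-variation. This holds for weights $\alpha_n=(n+1)^{-b}$ with $2/(p+1)<b<1$, inertial displacements $O(\alpha_n^2)$ and nondecreasing relaxation parameters bounded away from one. In infinite dimension, $p$ cannot be lowered in either result. For a pseudomonotone lower level in $\mathbb R^4$, the iterates can have infinite variation of every order although the arc is a segment.

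*Key words and phrases.* Bilevel equilibrium problem, Tikhonov regularization, subgradient extragradient method, pseudomonotone bifunction, $p$-variation.

*Mathematics Subject Classification:* 65K15, 47J25, 47H05, 90C33.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f,g:H\times H\to\mathbb R$ vanish on the diagonal. The Equilibrium Problem for $g$ has the solution set
$$S=Sol(g,C)=\{x\in C: g(x,y)\ge0\ \ \forall y\in C\}.$$
The Bilevel Equilibrium Problem (BEP) with upper level $f$ and lower level $g$ is:
$$\text{find }x^*\in S\text{ such that }f(x^*,y)\ge0\quad\forall y\in S.\tag{1.1}$$

**Definition 1.1.** A bifunction $g$ is called

(i) *$\beta$-strongly monotone* if $g(x,y)+g(y,x)\le-\beta\|x-y\|^2$, and *monotone* if this holds with $\beta=0$;

(ii) *pseudomonotone* if $g(x,y)\ge0$ implies $g(y,x)\le0$;

(iii) *Lipschitz-like* with constant $L>0$ if $g(x,z)-g(x,y)-g(y,z)\le L(\|x-y\|^2+\|y-z\|^2)$.

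Problem (1.1) goes back to Chadli, Chbani and Riahi [6]. Proximal and extragradient methods for it were given in [18, 23]. Jolaoso, Aremu and Oyewole [13] proposed the following method for a $\beta$-strongly monotone $f$ whose diagonal subdifferential $F(x)=\partial_2f(x,x)$ is $k$-Lipschitz.

**Algorithm 1.2** (ISEMS [13]).

**Initialization:** Take $x_0,x_1\in H$, $\lambda_1>0$, $\sigma,\theta\in(0,1)$, $0<\mu<2\beta/k^2$, and positive sequences $\alpha_n,\delta_n,\varepsilon_n$ with $\delta_n\le1-\alpha_n$.

**Step 1:** Choose $\theta_n\in[0,\theta]$ with $\theta_n\max\{\|x_n-x_{n-1}\|,\|x_n-x_{n-1}\|^2\}\le\varepsilon_n$. Set $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2:** Compute
$$y_n=\operatorname*{argmin}_{y\in C}\{\lambda_ng(w_n,y)+\tfrac12\|y-w_n\|^2\},\qquad z_n=\operatorname*{argmin}_{y\in T_n}\{\lambda_ng(y_n,y)+\tfrac12\|y-w_n\|^2\}.$$
Here $T_n=\{y:\langle w_n-\lambda_n\xi_n-y_n,y-y_n\rangle\le0\}$, with $\xi_n\in\partial_2g(w_n,y_n)$ chosen so that $C\subset T_n$.

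**Step 3:** Set $x_{n+1}=\delta_nw_n+(1-\delta_n)z_n-\alpha_n\mu F(z_n)$ and
$$E_n=\|w_n-y_n\|^2+\|y_n-z_n\|^2,\qquad B_n=g(w_n,z_n)-g(w_n,y_n)-g(y_n,z_n).$$
Put $\lambda_{n+1}=\min\{\lambda_n,\sigma E_n/(2B_n)\}$ if $B_n>0$, and $\lambda_{n+1}=\lambda_n$ otherwise.

The displayed algorithm in [13] has misprints in $T_n$, $z_n$ and $B_n$. The formulas above are those used in its proofs.

The theorem of [13] gives $x_n\to x^*$ but does not describe the route. Uniform rates of convergence cannot be expected for problems of this kind (compare [19]), and available rates concern gaps and residuals or require error bounds (see, e.g., [4]). One can still ask, as in ergodic theory [1]:

*How many times can the approximations move by a distance $\epsilon$, and which data of the problem govern this number?*

The ratio $\beta/k$ plays no role in [13] beyond the choice of parameters. It turns out to determine the answer, through
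$$p=\frac{\pi}{\arcsin(\beta/k)}\in[2,\infty).\tag{1.2}$$

The closest earlier results are of three kinds.

* For $F(x)=x-x_0$ and a monotone lower level, the distance of the regularized solution from $x_0$ is monotone, and this gives $O(\epsilon^{-2})$ movements; see Kohlenbach [15]. For general $F$, Körnlein [17] and Kohlenbach and Pinto [16] obtained rates of metastability for hybrid steepest descent and viscosity methods. These are defined by nested recursions and do not give a polynomial count.
* For pseudomonotone $g$, the regularized problem for $g+\nu f$ can have several solutions. Tam, Yao and Yen [22] and Hung and Muu [11] studied their convergence as $\nu\to0$. We know of no description of the set that they form.
* For linear problems there are the $\ell^r$ estimates for bases of Gurariĭ and Gurariĭ [10] and James [12], and the relaxed quasi-orthogonality of nested Galerkin solutions of Feischl [8] and Gantumur [9]. Their proofs use linear projections, which are not available here.

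Under the assumptions listed in Section 3, we prove the following.

* For pseudomonotone $g$, the regularized solutions and $x^*$ form one arc (or point), whose $p$-variation is at most $9\|F(x^*)\|/\beta$ (Theorem 3.6).
* For monotone Lipschitz-like $g$ and the schedules of Assumption 3 with $b>2/(p+1)$, the iterates have finite $p$-variation. They therefore make $O(\epsilon^{-p})$ movements of size $\epsilon$. The bound is uniform over lower levels with $2\lambda_1L<1$ (Theorem 3.10).
* In infinite dimension, both statements fail for every exponent below $p$, even for affine data (Example 4.1).
* For pseudomonotone $g$, the statement about the iterates fails for every exponent (Example 4.2).

Section 2 collects the tools, Section 3 proves the two theorems, and Section 4 contains the examples.

## 2. Preliminaries

For $r\ge1$ and a family $(x_s)$ indexed by a linearly ordered set, put
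$$\operatorname{Var}_r(x_s)=\sup_{s_0<\dots<s_N}\Big(\sum_{j<N}\|x_{s_{j+1}}-x_{s_j}\|^r\Big)^{1/r}.$$
This is a seminorm, and it is nonincreasing in $r$. The number of nonoverlapping index intervals across which the family moves by at least $\epsilon$ is at most $(\operatorname{Var}_r/\epsilon)^r$.

If $0<a<1$ and a square matrix $D$ has no eigenvalue in $(-\infty,0]$, its principal power is
$$D^a=\frac{\sin\pi a}{\pi}\int_0^\infty t^{a-1}D(t+D)^{-1}\,dt.\tag{2.1}$$
If the eigenvalues of $D$ are positive, then $(iD)^a=e^{i\pi a/2}D^a$.

**Lemma 2.1** (Browder [5]; set-valued form in [24]). *Let $X\subset\mathbb R^d$ be nonempty, compact and convex. Let $\Phi:[0,T]\times X\rightrightarrows X$ have closed graph and nonempty convex values. Then $\{(t,x):x\in\Phi(t,x)\}$ contains a connected set meeting both $\{0\}\times X$ and $\{T\}\times X$.*

**Lemma 2.2.** *For a sequence $(d_n)$ and $I_j=[2^j,2^{j+1})$, let $A_j=\max_{n\in I_j}\|d_n\|$ and $L_j=\sum_{n\in I_j}\|d_{n+1}-d_n\|$. Then*
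$$\operatorname{Var}_r(d_n)^r\le2^{r-1}\sum_j\big(A_j^{r-1}L_j+2A_j^r\big).$$

*Proof.* The increments within $I_j$ contribute at most $(2A_j)^{r-1}L_j$. For an increment between different blocks, use $\|d_m-d_n\|^r\le2^{r-1}(\|d_m\|^r+\|d_n\|^r)$. Each block contains at most one left end and one right end of such increments. □

## 3. Main results

**Assumption 1.** The upper level satisfies:

(A1) $f$ is $\beta$-strongly monotone on $H$, with $\beta>0$;

(A2) $f(x,\cdot)$ is convex and lower semicontinuous;

(A3) $x\mapsto\partial_2f(x,x)$ is $k$-Lipschitz for the Hausdorff distance.

**Assumption 2.** The lower level satisfies:

(B1) $g$ is pseudomonotone on $C$, and $S\neq\emptyset$;

(B2) $g(x,\cdot)$ is convex and lower semicontinuous;

(B3) $g(\cdot,y)$ is upper semicontinuous in norm.

Condition (B1) is stronger than pseudomonotonicity with respect to $S$, which is used in [13]. Condition (B3) is weaker than the weak upper semicontinuity used there.

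**Remark 3.1.** By (A1), $F(x)=\partial_2f(x,x)$ is $\beta$-strongly monotone. As is well known, (A3) then makes it single-valued. Indeed, for $u,u'\in F(x)$ take $v_s\in F(x+s(u'-u))$ with $v_s\to u$ as $s\downarrow0$. Then $\langle v_s-u',u'-u\rangle\ge0$ gives $u=u'$.

By the sum rule, $f(x,y)$ may be replaced by $\langle F(x),y-x\rangle$ in all equilibrium problems below. The set $S$ is closed and convex [3], so (1.1) has a unique solution $x^*$. We put $R=\|F(x^*)\|/\beta$.

For $0\le t<1$, define the regularized solution sets
$$\Gamma_t=\{x\in C:\ t\,g(x,y)+(1-t)\langle F(x),y-x\rangle\ge0\ \ \forall y\in C\},\qquad\Gamma=\{x^*\}\cup\bigcup_{t<1}\Gamma_t.$$
The set $\Gamma_0$ consists of one point $x^\circ$. We write
$$x\preceq y\iff\langle F(x),y-x\rangle\ge0,$$
and $x\prec y$ if also $x\ne y$. This relation is closed and antisymmetric, but in general it is not transitive on $H$.

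We first estimate chains for this relation. The proof is a quantitative use of the fact, going back to Kato [14], that a fractional power of an accretive operator has its numerical range in a smaller sector.

**Lemma 3.2.** *Let $0<\varphi<\pi/2$, $\rho=\cos\varphi$ and $p=\pi/\varphi$. Suppose that $x_0,\dots,x_N,v_0,\dots,v_N\in H$ satisfy, for $j<l$,*
$$\|(x_j-v_j)-(x_l-v_l)\|\le\rho\|x_j-x_l\|,\qquad\langle v_j,x_l-x_j\rangle\ge0.\tag{3.1}$$
*Then, with $B=\max_j\langle v_N,x_N-x_j\rangle$,*
$$\Big(\sum_{j<N}\|x_{j+1}-x_j\|^p\Big)^{2/p}\le\frac{24\pi B}{\sin^2\varphi}.$$

*Proof.* We may assume that $d_j=\|x_{j+1}-x_j\|>0$. For $0\le j<N$ put
$$a=\frac2p,\quad V=\sum_l d_l^p,\quad m_j=\frac{d_j^p}{2V},\quad\ell_j=m_{j-1}+m_j\quad(m_{-1}=0).$$
Thus $\sum\ell_j\le1$. Complexify $H$, and give the tuples $y=(y_0,\dots,y_{N-1})$ the inner product $(y,z)=\sum\ell_j\langle y_j,z_j\rangle$, linear in $y$. With the convention $y_N=0$, define $(Dy)_j=(y_j-y_{j+1})/\ell_j$. Then
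$$\operatorname{Re}(Dy,y)=\tfrac12\|y_0\|^2+\tfrac12\sum_{j<N}\|y_j-y_{j+1}\|^2.\tag{3.2}$$
Let $Q(y,z)=(D^ay,z)=\sum M_{jl}\langle y_l,z_j\rangle$, where $M_{jl}=\ell_j(D^a)_{jl}$. Set $c_a=\frac{\sin\pi a}{\pi(1-a)}$.

*Step 1: the matrix $M$.* For $t>0$, the matrix $(t+D)^{-1}$ is upper triangular with nonnegative entries. Also $D\mathbf 1\ge0$ and $\ell^{\mathsf T}D=(1,0,\dots,0)$. By (2.1) and $D(t+D)^{-1}=I-t(t+D)^{-1}$, the matrix $M$ is upper triangular, $M_{jl}\le0$ for $j<l$, and its row sums $r_j$ and column sums $s_j$ are nonnegative. Moreover,
$$\ell^{\mathsf T}D(t+D)^{-1}\mathbf 1\le\min\{1,1/t\}.$$
The first bound follows from $\sum\ell_j\le1$. The second holds because the left side equals $((t+D)^{-1}\mathbf 1)_0$ and $t(t+D)^{-1}\mathbf 1\le\mathbf 1$. Integration gives $\sum s_j\le c_a/a$.

*Step 2: an upper bound.* Put $u_j=x_j-x_N$ and $w_j=u_j-(v_j-v_N)$. For real $y$,
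$$Q(y,y)=\tfrac12\sum_{j<l<N}|M_{jl}|\,\|y_j-y_l\|^2+\tfrac12\sum_{j<N}(r_j+s_j)\|y_j-y_N\|^2.$$
Hence the first part of (3.1) gives $Q(w,w)\le\rho^2Q(u,u)$. Next,
$$\sum_lM_{jl}u_l=\sum_{j<l<N}|M_{jl}|(x_j-x_l)+r_j(x_j-x_N),$$
so the second part gives $Q(u,v)\le0$. Consequently,
$$Q(u,u-w)\le\sum_js_j\langle v_N,x_N-x_j\rangle\le c_aB/a.$$
For $z=w-\rho e^{i\varphi}u$, we obtain
$$\begin{aligned}\operatorname{Im}\big(e^{i\varphi}Q(z,z)\big)&=\sin\varphi\,\big(Q(w,w)+\rho^2Q(u,u)\big)-\rho\sin2\varphi\;Q(u,w)\\&\le2\rho^2\sin\varphi\;Q(u,u-w)\le2\rho^2\sin\varphi\;c_aB/a.\end{aligned}\tag{3.3}$$

*Step 3: a lower bound.* For $t>0$, let $y=(t+iD)^{-1}z$ and $\eta_j=y_j-y_{j+1}$, with $\eta_N=0$. Then $\operatorname{Im}(iDy,z)=t\operatorname{Re}(Dy,y)$. Since $e^{i\varphi}D^a=(iD)^a$, formulas (2.1) and (3.2) give
$$\operatorname{Im}\big(e^{i\varphi}Q(z,z)\big)\ge\frac{\sin\pi a}{2\pi}\int_0^\infty t^a\sum_j\|\eta_j\|^2\,dt.$$
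We have
$$z_j-z_{j+1}=(t+i/\ell_j)\eta_j-i\eta_{j+1}/\ell_{j+1},$$
where the last term is absent for $j=N-1$. The weights occurring here are at least $m_j$. For $t\ge1/m_j$, it follows that
$$\|z_j-z_{j+1}\|^2\le3t^2(\|\eta_j\|^2+\|\eta_{j+1}\|^2).$$
Taking imaginary parts shows that $\|z_j-z_{j+1}\|\ge\rho d_j\sin\varphi$. Summing over $j$ and integrating, we get
$$\operatorname{Im}\big(e^{i\varphi}Q(z,z)\big)\ge\frac{c_a}{12}\rho^2\sin^2\varphi\sum_jm_j^{1-a}d_j^2.\tag{3.4}$$
Finally, $\sum m_j^{1-a}d_j^2=(2V)^{a-1}V\ge V^a/2$ and $a\ge\frac2\pi\sin\varphi$. Comparing (3.3) with (3.4) proves the lemma. □

For pseudomonotone $g$, the parameter $t$ does not order the regularized solutions. The next three lemmas show that $\preceq$ does.

**Lemma 3.3.** *Under Assumptions 1 and 2:*

(i) *$x^\circ\preceq x\preceq s$ and $\|x-x^*\|\le R$ for all $x\in\Gamma$ and $s\in S$;*

(ii) *any two points of $\Gamma$ are comparable under $\preceq$;*

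(iii) *$\Gamma$ is closed, and if $x_j\in\Gamma_{t_j}$, $x_j\to x$ and $t_j\to1$, then $x=x^*$.*

*Proof.* By the definition of $\Gamma_t$,
$$x\in\Gamma_t,\quad y\in C,\quad x\not\preceq y\quad\Longrightarrow\quad g(x,y)>0.\tag{3.5}$$
Since $g(x,s)\le0$ for $s\in S$, this gives $x\preceq s$ for $x\in\Gamma_t$. The relations $x^*\preceq s$ and $x^\circ\preceq x$ hold by definition. From $x\preceq x^*$ we get $\beta\|x-x^*\|^2\le\langle F(x^*),x^*-x\rangle$, which completes (i).

Two incomparable points would differ from $x^*$. By (3.5), they would satisfy $g(x,y)>0$ and $g(y,x)>0$, contrary to (B1). This proves (ii).

Let $x_j\in\Gamma_{t_j}$, $x_j\to x$ and $t_j\to t$. By (B3), $x\in\Gamma_t$ if $t<1$, and $x\in S$ if $t=1$. In the latter case $x^*\preceq x\preceq x^*$, so $x=x^*$. □

A *polytope* is the convex hull of a nonempty finite set. For a polytope $K\subset C$, the set $Sol(g,K)$ is nonempty by Ky Fan's inequality [7]. Thus Assumption 2 holds with $K$ in place of $C$. We denote the corresponding objects by $\Gamma_t^K$, $\Gamma^K$, $x_K^\circ$ and $x_K^*$. Note that $\Gamma_t\cap K\subset\Gamma_t^K$.

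**Lemma 3.4.** *For every polytope $K\subset C$, each $\Gamma^K_t$ is nonempty and $\Gamma^K$ is connected.*

*Proof.* Let $E=\operatorname{span}K$, and let $A(x)\subset E$ be the subdifferential at $x$ of $g(x,\cdot)|_E$. It is nonempty and convex, and $A$ has closed graph by (B3).

Take a polytope $K_1\subset E$ containing the unit neighbourhood of $K$ in $E$. By (B3) at its vertices and by convexity, $g$ is bounded above on $K\times K_1$. Hence $A(K)$ lies in a closed ball $U\subset E$. For $T<1$, apply Lemma 2.1 on $K\times U$ to
$$\Phi(t,x,\xi)=\{P_K(x-t\xi-(1-t)F(x))\}\times A(x),$$
where $P_K$ is the metric projection. Every fixed point has $x\in\Gamma_t^K$. We obtain a connected subset of $\Gamma^K$ that contains $x_K^\circ$ and meets $\Gamma_T^K$.

Let $\Sigma$ be the closure of the union of these sets over $T<1$. It is connected. By compactness of $K$ and Lemma 3.3(iii), $\Sigma\subset\Gamma^K$ and $x_K^*\in\Sigma$.

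Suppose that $y\in\Gamma^K\setminus\Sigma$. Then $\Sigma$ is the disjoint union of the closed sets $\{x\in\Sigma:x\preceq y\}$ and $\{x\in\Sigma:y\preceq x\}$. They contain $x_K^\circ$ and $x_K^*$ respectively, which contradicts connectedness. So $\Gamma^K=\Sigma$. □

**Lemma 3.5.** *Let $K$ run through the polytopes in $C$ containing $x^*$ and a given finite set, directed by inclusion, and let $z_K\in\Gamma^K_{t_K}$. Then along a subnet, $t_K\to t$ and $z_K\to z\in\Gamma$ in norm. If $t<1$, then $z\in\Gamma_t$.*

*Proof.* Since $x^*\in Sol(g,K)$, we have $z_K\preceq x^*$, so the net is bounded. Pass to a subnet with $t_K\to t$, $z_K\rightharpoonup z$, $F(z_K)\rightharpoonup v$ and $\|z_K-z\|\to d$. Strong monotonicity gives
$$\liminf\langle F(z_K),z_K-z\rangle\ge\beta d^2.$$

Suppose that $d>0$. Fix an index $K$ such that $z\in K$, $\langle F(z_K),z_K-z\rangle>0$ and $|\langle v,z-z_K\rangle|<\beta d^2$. By (3.5), $g(z_K,z)>0$. Since $g(z_K,\cdot)$ is weakly lower semicontinuous, $g(z_K,z_{K'})>0$ for all sufficiently late $K'$. On the other hand,
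$$\liminf_{K'}\langle F(z_{K'}),z_{K'}-z_K\rangle\ge\beta d^2+\langle v,z-z_K\rangle>0.$$
So (3.5) also gives $g(z_{K'},z_K)>0$ eventually, contrary to (B1). Thus $d=0$.

Every $y\in C$ eventually belongs to $K$. We can therefore pass to the limit as in Lemma 3.3(iii). □

We can now describe the set of regularized solutions.

**Theorem 3.6.** *Let Assumptions 1 and 2 hold, and let $p$ be given by (1.2). Then every $\Gamma_t$ is nonempty, and $\sup_{x\in\Gamma_t}\|x-x^*\|\to0$ as $t\to1$. The relation $\preceq$ is a linear order on $\Gamma$. Either $\Gamma$ is a point, or it is the image of a homeomorphism of $[0,1]$, increasing for $\preceq$, that joins $x^\circ$ to $x^*$. In this order,*
$$\operatorname{Var}_p(\Gamma)\le9\,\|F(x^*)\|/\beta.$$

*Proof.* *Transitivity.* We use a connectedness argument from preference theory [21]. By Lemma 3.3(ii), it suffices to exclude a cycle $x\prec y\prec z\prec x$ in $\Gamma$. By Lemma 3.3(i), none of its points is $x^*$. So they lie in $\Gamma^K$ for $K=\operatorname{conv}\{x,y,z\}$. The closed set
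$$W=\{w\in\Gamma^K:y\preceq w\text{ and }w\preceq x\}$$
contains $z$, but contains neither $x$ nor $y$. By comparability,
$$W=\{w\in\Gamma^K:w\not\preceq y\text{ and }x\not\preceq w\},$$
which is open in $\Gamma^K$. This contradicts Lemma 3.4.

*Variation.* Let $x_0\preceq\dots\preceq x_N$ lie in $\Gamma$. We may append $x^*$, so assume that $x_N=x^*$. If $\beta<k$, then (3.1) holds with $v_j=(\beta/k^2)F(x_j)$ and $\sin\varphi=\beta/k$. Moreover $B\le R^2\sin^2\varphi$. Lemma 3.2 gives the bound $\sqrt{24\pi}\,R\le9R$. For $\beta=k$, enlarge $k$ and let it decrease to $\beta$.

*Compactness.* By the variation bound, an $\epsilon$-separated subset of $\Gamma$ has at most $1+(9R/\epsilon)^p$ points. Since $\Gamma$ is closed, it is compact. Lemmas 3.4 and 3.5, with $t_K=t$, give $\Gamma_t\ne\emptyset$. Lemma 3.3(iii) then gives the convergence to $x^*$.

*Absence of gaps.* Let $x\prec y$ in $\Gamma$. If $y=x^*$ belongs to no $\Gamma_t$, then the points of $\Gamma_t$ lie strictly between $x$ and $y$ for $t$ near $1$.

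Otherwise, $x,y\in\Gamma^K$ for every polytope $K\subset C$ containing $x,y,x^*$. The set $\Gamma^K$ is connected and linearly ordered. Consider $\|w-x\|-\|w-y\|$ on its order interval $[x,y]$, and extend this function by constants to the two sides. The extension is continuous and changes sign. So it vanishes at some $z_K$ with $x\prec z_K\prec y$, and in particular $z_K\ne x_K^*$. Lemma 3.5 yields $z\in\Gamma$ with $x\preceq z\preceq y$ and $\|z-x\|=\|z-y\|$. Thus $x\prec z\prec y$.

Since $\Gamma$ is compact and the order is closed, the order topology is the norm topology. A compact, separable, linearly ordered space without gaps is a point or is order isomorphic to $[0,1]$. □

**Remark 3.7.** (a) The parameter $t$ can be far from monotone along the arc. Take $H=C=\mathbb R$, $F(x)=x-1$ and $g(x,y)=h(x)(y-x)$, where $h$ is continuous, zero for $x\le0$ and positive for $x>0$. Then $\Gamma=[0,1]$, and $x\in(0,1)$ lies in $\Gamma_t$ exactly when $t/(1-t)=(1-x)/h(x)$.

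(b) Let $C$ be bounded, let $T:C\to C$ be nonexpansive, and let $\psi:C\to C$ be a $\rho$-contraction with $0<\rho<1$. Along decreasing $\alpha$, the viscosity points $u=(1-\alpha)Tu+\alpha\psi(u)$ satisfy (3.1) with $v=u-\psi(u)$, by monotonicity of $I-T$. Hence their variation of order $\pi/\arccos\rho$ is at most $9(1-\rho^2)^{-1/2}\operatorname{diam}C$. For this Hilbert space case of the setting of [16], this gives a polynomial fluctuation bound.

We turn to Algorithm 1.2.

**Assumption 3.** The lower level and the parameters satisfy:

(C1) $g$ is monotone on $C$ and Lipschitz-like on $H$ with constant $L$;

(C2) $\alpha_n=(n+1)^{-b}$ with $0<b<1$, and $\varepsilon_n=O(\alpha_n^2)$;

(C3) $\delta_n$ is nondecreasing, with limit $\delta<1$.

The schedules in Examples 4.2 and 4.3 of [13] have this form with $b=1/2$. Put
$$\gamma_n=\mu\alpha_n,\qquad h_n=(1-\delta_n)\lambda_n,\qquad\nu_n=\gamma_n/h_n.$$
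Since $B_n\le LE_n$, we have $\lambda_n\ge\min\{\lambda_1,\sigma/(2L)\}$. Thus $h_n$ decreases to a positive limit $h_\infty$.

In the rest of this section, $\lesssim$ and $O(\cdot)$ hide constants independent of $n$ and $j$. If $2\lambda_1L<1$, these constants depend only on $\beta,k,L,R,\|x_1-x^*\|$ and the parameters of the algorithm.

Let $u(\nu)$ solve the equilibrium problem for $g+\nu f$ on $C$. Adding the inequalities for $u=u(\nu)$ and $u'=u(\nu')$, where $\nu\ge\nu'>0$, gives
$$(\nu-\nu')\langle F(u),u'-u\rangle\ge\nu'\beta\|u'-u\|^2.$$
So $u(\nu)$ is unique, and $u(\nu)\preceq u(\nu')$. Put $M_0=(\beta+k)R$, which bounds $\|F\|$ on the ball $B(x^*,R)$. Subdividing $[\nu',\nu]$ gives
$$\|u(\nu)-u(\nu')\|\le(M_0/\beta)\,|\log(\nu/\nu')|.\tag{3.6}$$

Comparing iterates with $u(\nu_n)$ is the classical idea of iterative regularization [2]. To control variation, we insert an implicit sequence between the two. Put $q_1=q_2=u(\nu_1)$, and let $q_{n+1}\in C$ solve
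$$h_ng(q_{n+1},y)+\langle\gamma_nF(q_{n+1})+q_{n+1}-q_n,\,y-q_{n+1}\rangle\ge0\quad\forall y\in C.\tag{3.7}$$
A solution exists by Theorem 3.6, applied to the operator $x\mapsto\gamma_nF(x)+x-q_n$.

**Lemma 3.8.** *Under Assumptions 1–3, the sequence $(q_n)$ lies in $B(x^*,R)$ and satisfies $\operatorname{Var}_p(q_n)\lesssim1$. The numbers $a_n=\|q_{n+1}-q_n\|/\gamma_n$ satisfy, for $n\ge2$,*
$$\beta\|q_{n+1}-u(\nu_n)\|\le a_n\lesssim n^{b-1}+\log(h_{\lfloor n/2\rfloor}/h_n).\tag{3.8}$$

*Proof.* Taking $y=x^*$ in (3.7) gives $(1+\beta\gamma_n)\|q_{n+1}-x^*\|\le\|q_n-x^*\|+\beta\gamma_nR$. Hence $q_n\in B(x^*,R)$. Adding (3.7), divided by $h_n$, to the inequality for $u(\nu_n)$ gives the first part of (3.8).

Let $s_n=(q_{n+1}-q_n)/h_n$. Divide (3.7) by $h_n$, test steps $n$ and $n-1$ against each other, and use monotonicity. This yields
$$(1+\beta\gamma_n)\|s_n\|\le\|s_{n-1}\|+M_0|\nu_n-\nu_{n-1}|.$$
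Put $\chi_n=1/n+\log(h_{n-1}/h_n)$. Both $|1-\nu_{n-1}/\nu_n|$ and $|\log(\nu_{n-1}/\nu_n)|$ are at most $\chi_n$. Since $a_n=\|s_n\|/\nu_n$, we obtain
$$(1+\beta\gamma_n)a_n\le\frac{\alpha_{n-1}}{\alpha_n}a_{n-1}+M_0\chi_n,\qquad a_1=0.\tag{3.9}$$
Therefore
$$a_n\le M_0\sum_{m=2}^n\chi_m\frac{\alpha_m}{\alpha_n}(1+\beta\gamma_n)^{-(n-m)}.$$
As $b<1$, the terms with $m\le n/2$ have a sum that decays faster than any power of $n$. The remaining terms sum to $O(1/(n\gamma_n)+\log(h_{\lfloor n/2\rfloor}/h_n))$. This proves (3.8).

Apply Lemma 2.2 to $d_n=q_{n+1}-u(\nu_n)$. By (3.8), $\sum_jA_j\lesssim1$. By (3.9) and boundedness of $a_n$, we have $\beta\gamma_na_n\le a_{n-1}-a_n+O(\chi_n)$. The sum of $\chi_n$ over a dyadic block is $O(1)$, so (3.6) gives $L_j\lesssim1$. Since $p\ge2$, it follows that $\operatorname{Var}_p(d_n)\lesssim1$.

It remains to treat $u(\nu_n)$. Let $\bar\nu_n=\min_{m\le n}\nu_m$. By Theorem 3.6, $\operatorname{Var}_p(u(\bar\nu_n))\le9R$. The nonnegative sequence $\omega_n=\log(\nu_n/\bar\nu_n)$ starts at $0$ and satisfies $\omega_{n+1}-\omega_n\le\log(h_n/h_{n+1})$. Its total variation is therefore at most $2\log(h_1/h_\infty)$.

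At each step, either $\bar\nu_{n+1}=\bar\nu_n$ or $\omega_{n+1}=0$. In both cases, (3.6) bounds the increment of $u(\nu_n)-u(\bar\nu_n)$ by $(M_0/\beta)|\omega_{n+1}-\omega_n|$. So this difference has total variation $O(1)$. □

**Lemma 3.9.** *Under Assumptions 1–3, the errors $e_n=x_n-q_n$ satisfy*
$$\|e_n\|\lesssim n^{-b/2},\qquad\sum_{n\in I_j}\|e_{n+1}-e_n\|\lesssim2^{j(1-b)}.$$

*Proof.* Let $u\in C$. As in [13], optimality of $z_n$ and the inclusion $z_n\in T_n$ give
$$\begin{aligned}\lambda_n(g(y_n,u)-g(y_n,z_n))&\ge\langle w_n-z_n,u-z_n\rangle,\\ \lambda_n(g(w_n,z_n)-g(w_n,y_n))&\ge\langle w_n-y_n,z_n-y_n\rangle.\end{aligned}$$
Adding these, we obtain
$$\|z_n-u\|^2\le\|w_n-u\|^2-E_n+2\lambda_nB_n+2\lambda_ng(y_n,u).$$
We have $2\lambda_nB_n\le\min\{\sigma\lambda_n/\lambda_{n+1},2\lambda_1L\}E_n$, and $\lambda_n/\lambda_{n+1}\to1$. So there are $c_0>0$ and $n_0$ such that
$$\|z_n-u\|^2\le\|w_n-u\|^2-c_0E_n+2\lambda_ng(y_n,u)\qquad(n\ge n_0).\tag{3.10}$$
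If $2\lambda_1L<1$, we take $n_0=1$ and $c_0=1-2\lambda_1L$. Otherwise, the finitely many earlier indices are absorbed in the constants.

The map $I-\mu F$ is a $(1-\tau)$-contraction for some $\tau\in(0,1]$, and $\delta_n\le1-\alpha_n$. Hence (3.10), with $u=x^*$, yields
$$\|x_{n+1}-x^*\|\le(1-\tau\alpha_n)(\|x_n-x^*\|+\varepsilon_n)+\gamma_n\|F(x^*)\|.$$
Thus $x_n-x^*$, $w_n-x^*$ and $E_n$ are $O(1)$.

Write $q=q_{n+1}$, $\Delta=q-q_n$ and $\bar z_n=\delta_nw_n+(1-\delta_n)z_n$. By Lemma 3.8, $\|\Delta\|\lesssim\gamma_n$. Monotonicity and (3.7) give $h_ng(y_n,q)\le\langle\gamma_nF(q)+\Delta,y_n-q\rangle$. Using (3.10) and convexity, with $c_1=(1-\delta)c_0$, we get
$$\begin{aligned}\|x_{n+1}-q\|^2\le{}&\|w_n-q\|^2-c_1E_n+2\langle\gamma_nF(q)+\Delta,y_n-q\rangle\\&-2\gamma_n\langle F(z_n),\bar z_n-q\rangle+O(\gamma_n^2).\end{aligned}$$
Replacing $y_n,z_n,\bar z_n$ by $w_n$ in the inner products costs $O(\gamma_n\sqrt{E_n})$, which is at most $\frac{c_1}2E_n+O(\gamma_n^2)$. Strong monotonicity of $F$ then gives
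$$\|e_{n+1}\|^2\le\|w_n-q_n\|^2-2\beta\gamma_n\|w_n-q\|^2-\tfrac{c_1}2E_n+O(\gamma_n^2).$$
Since $\|w_n-x_n\|\lesssim\gamma_n^2$ and $\|\Delta\|\lesssim\gamma_n$, this becomes
$$\|e_{n+1}\|^2\le(1-2\beta\gamma_n)\|e_n\|^2-\tfrac{c_1}2E_n+O(\gamma_n^2).\tag{3.11}$$

As $\gamma_n-\gamma_{n+1}=o(\gamma_n^2)$, induction gives $\|e_n\|^2\lesssim\gamma_n$. Summing (3.11) gives $\sum_{n\in I_j}E_n\lesssim2^{j(1-2b)}$. Finally, $\|e_{n+1}-e_n\|\lesssim\sqrt{E_n}+\gamma_n$, and the Cauchy–Schwarz inequality gives the second claim. □

**Theorem 3.10.** *Let Assumptions 1–3 hold, and let $r\ge p$ satisfy $b(r+1)>2$. Then the sequence generated by Algorithm 1.2 converges strongly to $x^*$, and*
$$\operatorname{Var}_r\big((x_n)_{n\ge1}\big)<\infty.$$
*If $2\lambda_1L<1$, this variation has a bound depending only on $r,\beta,k,L,R,\|x_1-x^*\|$ and the parameters of the algorithm.*

*Proof.* By Lemmas 3.8 and 3.9,
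$$\|x_{n+1}-u(\nu_n)\|\lesssim\kappa_n:=n^{-b/2}+n^{b-1}+\log(h_{\lfloor n/2\rfloor}/h_n)\to0.\tag{3.12}$$
Since $\nu_n\to0$, Theorem 3.6 gives $x_n\to x^*$. Lemmas 2.2 and 3.9 give
$$\operatorname{Var}_r(e_n)^r\lesssim\sum_j2^{j(1-b)}\,2^{-jb(r-1)/2},$$
where the constant now also depends on $r$. The series converges because $b(r+1)>2$. Since $\operatorname{Var}_r(q_n)\le\operatorname{Var}_p(q_n)\lesssim1$, the theorem follows. □

The choice $r=p$ is allowed for every ratio $\beta/k$ when $b>2/3$. For $b=1/2$, it is allowed when $k/\beta>2/\sqrt3$.

## 4. Examples

**Example 4.1** (The exponent is sharp). *Let $0<\beta\le k$, and fix parameters satisfying (C2) and (C3). In a separable infinite-dimensional space there is a problem satisfying Assumptions 1–3, with $C=H$, $F$ linear and $g(x,y)=\langle P(x-\bar x),y-x\rangle$ for a compact positive semidefinite operator $P$, with the following property. The arc $\Gamma$ and the iterates from any starting points have infinite $r$-variation for every $r<p$.*

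We first construct a curve $X:[0,1]\to H$, a variant of the screw lines of [20], such that for $t\le s$ and a constant $c>0$,
$$\langle F(X(t)),X(s)-X(t)\rangle=0,\qquad\|X(s)-X(t)\|=c\,(s-t)^{1/p}.\tag{4.1}$$
We always take $f(x,y)=\langle F(x),y-x\rangle$. If $\beta=k$, let $H=L^2(0,1)$, $F=kI$ and $X(t)=\mathbf 1_{(0,t)}$.

If $\beta<k$, let $\varphi=\pi/p$ and $a=2/p$. Regard $H=L^2((0,\infty);\mathbb C)$ as a real space, and put
$$F(x)=ike^{-i\varphi}x,\qquad X(t)(\xi)=(e^{i\xi t}-1)\,\xi^{-(1+a)/2}.$$
Then $F$ is $k$-Lipschitz and strongly monotone with modulus $k\sin\varphi=\beta$. For real $\tau$,
$$\int_0^\infty(1-e^{i\xi\tau})\xi^{-1-a}\,d\xi=c'|\tau|^ae^{-i\varphi\operatorname{sgn}\tau},\qquad c'>0.$$
Hence the complex inner product of $X(t)$ with $X(s)-X(t)$ equals $c'e^{i\varphi}(s^a-t^a-(s-t)^a)$. Also $\|X(s)-X(t)\|^2=2c'\cos\varphi\,(s-t)^a$. This proves (4.1).

Choose $0<t_j\uparrow1$ with $t_{j+1}-t_j$ proportional to $1/(j\log^2(j+1))$. Put $\bar x=X(1)$ and $v_j=F(X(t_j))$, and define
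$$P_j=\sum_{l\le j}c_l\langle v_l,\cdot\rangle v_l,\qquad P=\lim_jP_j,$$
with $c_l>0$ to be chosen. We shall have $\|P\|\le\sigma/\lambda_1$. Since $L=\|P\|/2$ is admissible, this forces $\lambda_n\equiv\lambda_1$. So $\nu_n$ and $\kappa_n$ are known in advance.

The lower level defined by $P_j$ has the solution set $\bar x+\{v_1,\dots,v_j\}^\perp$. By (4.1), the corresponding bilevel solution is $X(t_j)$. Its regularized solutions $u_j(\nu)$ therefore tend to $X(t_j)$ as $\nu\to0$. Inductively, choose $c_j$ and then $n_j>n_{j-1}$ so that
$$c_j\|v_j\|^2\le2^{-j}\min\{\sigma/\lambda_1,\nu_{n_1},\dots,\nu_{n_{j-1}}\},$$
$$\nu_{n_j}<\nu_{n_{j-1}},\qquad\kappa_{n_j}\le2^{-j},\qquad\|u_j(\nu_{n_j})-X(t_j)\|\le2^{-j}.$$
Then $\|P-P_j\|\le2^{-j}\nu_{n_j}$. Subtracting the two regularized equations gives
$$\|u(\nu)-u_j(\nu)\|\le\frac{\|P-P_j\|\,\|u_j(\nu)-\bar x\|}{\beta\nu}.$$
Together with (3.12), this shows that $u(\nu_{n_j})$ and $x_{n_j+1}$ both lie within $O(2^{-j})$ of $X(t_j)$. The claim follows because $\sum_j(t_{j+1}-t_j)^{r/p}=\infty$ for $r<p$.

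**Example 4.2** (Pseudomonotonicity does not suffice for the iterates). *Let $1/2<b<1$, $\alpha_n=(n+1)^{-b}$, $\theta_n=0$ and $\delta_n\equiv\delta\le1-\alpha_1$. In $C=H=\mathbb R^4$, put*
$$F(x)=Mx-e,\qquad M=\operatorname{diag}(1,2,3,4),\qquad e=(1,1,1,1).$$
*For every sufficiently small $\mu$, there are a Lipschitz-like bifunction $g$ satisfying Assumption 2 and a starting point such that $\Gamma$ is a segment, $x_n\to x^*$, and $\operatorname{Var}_r(x_n)=\infty$ for every $r$.*

We prescribe a spiral and then define $g$ along it. Let $V_0=M^{-1}e$ and $V_1=(M+i)^{-1}e$. The vectors $e,V_0,\operatorname{Re}V_1,\operatorname{Im}V_1$ are linearly independent, since a linear relation would give a nonzero polynomial of degree at most three vanishing at $1,2,3,4$. Let $\ell$ be the linear functional with $\ell(V_0)=1$ that vanishes on the other three vectors.

For a small $\eta>0$ and $t\ge0$, put
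$$m(t)=\frac1{\log(t+1/\eta)},\qquad\omega=-m',\qquad s(t)=m(t)(1+\eta\cos t),$$
$$Z(t)=m(t)V_0-m'(t)M^{-1}V_0+\eta\,m(t)\operatorname{Re}(e^{it}V_1).$$
Then $0<s<1$, $\omega\le\eta m$ and $|\omega'|\le3\eta\omega$. Direct differentiation gives, with absolute constants,
$$Z'+MZ-se=O(\eta\omega),\qquad Z''=O(1),\qquad\ell(Z)'=-\omega\,(1+O(\eta)).\tag{4.2}$$

Let $t_1=0$, $t_{n+1}=t_n+\gamma_n$ and $\omega_n=\omega(t_n)$. For $\mu\le1$ we have $t_n\le n^{1-b}/(1-b)$. Since $b>1/2$, every sufficiently small $\mu$ gives $\gamma_n\le\eta\omega_n$ for all $n$. Define
$$z_1=Z(0),\qquad z_{n+1}=(I-\gamma_nM)z_n+\gamma_ns(t_n)e.$$
By (4.2), the error $d_n=z_n-Z(t_n)$ satisfies $d_{n+1}=(I-\gamma_nM)d_n+O(\eta\gamma_n\omega_n)$. We have $\|I-\gamma_nM\|=1-\gamma_n$ and $\omega_{n+1}\ge(1-\gamma_n/2)\omega_n$. Induction gives $d_n=O(\eta\omega_n)$, and hence $d_{n+1}-d_n=O(\eta\gamma_n\omega_n)$. Fixing $\eta$ small enough, we obtain
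$$\ell(z_n)-\ell(z_{n+1})\ge\tfrac12\gamma_n\omega_n,\qquad\ell(z_n)\asymp\langle e,z_n\rangle\asymp m(t_n).\tag{4.3}$$

From now on, constants may depend on all parameters. Define
$$\Lambda_1=\gamma_1,\qquad\Lambda_{n+1}=\delta\Lambda_n+\gamma_n(1-s(t_n)),\qquad x_n=z_n+\Lambda_ne.$$
The forcing term is $O(\gamma_n)$ and has increments $O(\gamma_n^2)$. Since $\delta<1$, it follows that $0<\Lambda_n=O(\gamma_n)$ and $\Lambda_{n+1}-\Lambda_n=O(\gamma_n^2)$.

By (4.3), linear interpolation gives a Lipschitz function $\psi$ on $\mathbb R$ with $\psi(\ell(z_n))=\Lambda_n$ that is positive exactly on $(0,\infty)$. For a large constant $N$, put
$$\Lambda(x)=\min\Big\{N\langle e,x\rangle_+,\ \psi\big(\max\{\ell(x),\langle e,x\rangle/N\}\big)\Big\},\qquad g(x,y)=\frac{\Lambda(x)}{\lambda_1}\langle e,y-x\rangle.$$
By (4.3) and $\ell(e)=0$, we can choose $N$ so that $\Lambda(x_n)=\Lambda(z_n)=\Lambda_n$ for all $n$.

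The function $\Lambda$ is Lipschitz, so $g$ is continuous and Lipschitz-like. It is nonnegative, and positive exactly where $\langle e,x\rangle>0$. If $g(x,y)\ge0$, then either $\langle e,y\rangle\ge\langle e,x\rangle$ or $\langle e,x\rangle\le0$. In both cases $g(y,x)\le0$, so $g$ is pseudomonotone. Moreover, $S=\{x:\langle e,x\rangle\le0\}$, $x^*=0$ and $\Gamma=[0,V_0]$.

Run Algorithm 1.2 from $x_1$. At step $n$, we have $T_n=H$, and both subproblems return $x_n-\Lambda_ne=z_n$. Hence $B_n=0$ and $\lambda_{n+1}=\lambda_1$. The next iterate is
$$z_n+\delta\Lambda_ne-\gamma_n(Mz_n-e)=z_{n+1}+\Lambda_{n+1}e=x_{n+1}.$$
So the prescribed sequence is the sequence of iterates, and it tends to $0$.

Finally, let $n_j$ be the first index with $t_{n_j}\ge j\pi$. Then
$$x_{n_j}=m(j\pi)\big(V_0+(-1)^j\eta\operatorname{Re}V_1\big)+o(1/\log j).$$
For large $j$, consecutive terms are therefore at distance at least a constant multiple of $1/\log j$. Thus $\operatorname{Var}_r(x_n)=\infty$ for every $r$.

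## 5. Conclusion

Under Assumptions 1 and 2, the regularized solutions of a bilevel equilibrium problem lie on one arc, even when the individual regularized problems have many solutions. The worst-case variation exponent of this arc is exactly $\pi/\arcsin(\beta/k)$. For a monotone Lipschitz-like lower level and the schedules of Theorem 3.10, the subgradient extragradient iterates inherit this exponent. For a pseudomonotone lower level they can wind around the arc and have no finite variation exponent at all.

We have not treated the weights $\alpha_n=1/(n+1)$, nor decided whether the restriction $b(r+1)>2$ is necessary. The best exponent in a fixed finite dimension is also left open.
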